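# Catch, Tag, Release with Overlapping Tags: The Exact Width of Release

Claude

*Autonomous unpublished manuscript*

## Abstract

In the 'catch, tag, release' account of attention sinks, separators tag the tokens that follow them, and a later layer retrieves tokens by their tags. The existing theory treats one tag. We ask how wide the retrieving layer must be when there are $n$ overlapping tags and a query names a combination of them. For two-layer transformers without positional encodings that average the retrieved tokens to arbitrary accuracy, we characterize the least total query–key dimension for every family of queries. Retrieving the tokens that carry *all* of the named tags needs exactly $n$ dimensions. Retrieving those that carry *any* of them needs exactly $\binom{n}{\lfloor n/2\rfloor}$. The lower bound allows any first layer, any number of heads, unbounded weights and precision, and a final ReLU network of any fixed size. At error $\delta$ and length $T$, we determine the width of a single head up to a constant factor in the exponent. We also give two ways around the exponential cost: many heads at fixed error, or a second sink followed by a normalization.

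## 1 Introduction

### 1.1 A Fish with Two Tags

When several surveys work the same river, some fish end up with more than one tag. It is easy to average over the fish that carry both a red and a blue tag. Averaging over those that carry a red *or* a blue tag takes more care, because pooling the two lists counts some fish twice. An attention layer has the same difficulty, and for it the correction is expensive.

### 1.2 What Is Known About Release

Zhang, Khan and Papyan [1] propose that an attention sink copies its value vector into the tokens attending to it, and that deeper layers use this tag to find those tokens again. Their Theorem 7.1 constructs a two-layer transformer that averages the numbers after a separator, with error tending to zero as one parameter grows. It uses one tag coordinate. Their Appendix C trains a model with two separators and one more coordinate. Their Appendix D finds that tags in language models are nearly orthogonal, which suggests that many tags can coexist at a cost of one dimension each.

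### 1.3 Open Questions

**Q1:** *How wide must a layer be to retrieve tokens by a combination of tags?*

Orthogonality does not settle this. Suppose two tags add linearly to a token's key. If the tag sets $\{1\}$, $\{2\}$ and $\{1,2\}$ receive equal logits, then so does the empty set. Some recoding of the tags is needed, and its cost is unknown.

**Q2:** *Can several heads share the work?*

A layer only has to output the right average. It might do so through cancellation between heads, or through prefix sums stored in the separators, with no head attending to the intended tokens.

**Q3:** *What changes if a fixed error is tolerated, or if the output is normalized?*

### 1.4 Contributions

**A1:** Intersections of $n$ tags need width exactly $n$, and unions need width exactly $\binom{n}{\lfloor n/2\rfloor}$. For sixteen tags these numbers are $16$ and $12{,}870$ (Theorem 2.2).

**A2:** When the error must tend to zero, heads cannot share the work. For every family of queries, one head does as well as any collection of heads of the same total width (Theorem 2.1).

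**A3:** At a small fixed error, one head still needs width $2^{\Omega(\sqrt n)}$ for unions, while quasipolynomial width suffices for many heads. A final normalization reduces the width to $(n+1)^2$ (Section 3).

## 2 Determining the Width of Release

### 2.1 Setup

**Task:** A prompt is a sequence of numbers $x_i\in[-1,1]$ and separators, followed by one query token. For each $a\in[n]$ there are two separators, $\texttt{OPEN}_a$ and $\texttt{CLOSE}_a$. They alternate, starting with $\texttt{OPEN}_a$, and delimit spans of type $a$. Spans of different types may overlap freely. The *tag set* $z_i\subseteq[n]$ lists the types that are open at position $i$.

A *query* $S$ is a collection of tag sets with $[n]\in S$ and $\emptyset\notin S$. It *accepts* its members and *rejects* the other tag sets. A number is *selected* if its tag set is accepted. The target is the average of the selected numbers, and we only consider prompts that have at least one. The query comes from a fixed family $\mathcal F$. The main examples, indexed by nonempty $Q\subseteq[n]$, are

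$$\mathrm{All}(Q)=\{z: Q\subseteq z\},\qquad \mathrm{Any}(Q)=\{z:Q\cap z\ne\emptyset\}.$$

The task of [1] corresponds to $n=1$ and a single span that is never closed.

**Embeddings:** The first layer turns token $i$ into a state $\mathbf u_i$. We assume only the following.

> **(P)** The state $\mathbf u_i$ is a function of token $i$ and the multiset of earlier tokens.

This holds for every causal attention layer without positional encodings, whatever its width and number of heads. It continues to hold after any tokenwise MLP or normalization.

**Model:** The second layer has $H$ heads. Head $h$ has arbitrary query and key maps $q_h,k_h$ into $\mathbb R^{d_h}$, with $d_h\ge1$, and an arbitrary vector-valued value map $v_h$. With $\mathbf u$ the state of the query token,

$$o_h=\frac{\sum_i e^{\langle q_h(\mathbf u),k_h(\mathbf u_i)\rangle}\,v_h(\mathbf u_i)}{\sum_i e^{\langle q_h(\mathbf u),k_h(\mathbf u_i)\rangle}},\qquad f=g(\mathbf u,o_1,\dots,o_H).$$

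We call each exponential the *weight* of its token. The readout $g$ agrees at every point with one of $K$ affine maps. The model of [1] has $H=K=1$. A residual connection followed by a ReLU network with $p$ units has $K\le2^p$.

An *architecture* is a choice of $H,d_1,\dots,d_H,K$. Its *width* is $\sum_h d_h$. It *solves* $\mathcal F$ if, for every $T$ and $\delta>0$, some model with this architecture has error at most $\delta$ on all prompts of length at most $T$. All maps, including the entire first layer, may depend on $T$ and $\delta$.

### 2.2 Main Result

A *score matrix with gap $R\ge1$* is a real matrix $M$, indexed by $S\in\mathcal F$ and $z\subseteq[n]$, such that

$$|M(S,z)|\le1\ \text{ if } z\in S,\qquad M(S,z)\ge R\ \text{ if } z\notin S .$$

Let $\rho_R(\mathcal F)$ be the least rank of such a matrix. It is nondecreasing in $R$ and at most $2^n$, so it has an eventual value $\rho_\infty(\mathcal F)$.

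> **Theorem 2.1 (Width of release).** For every query family $\mathcal F$, the least width of an architecture that solves $\mathcal F$ is $\rho_\infty(\mathcal F)$. The minimum is attained with $H=K=1$, by a model of the following form.
>
> - **Catch:** The separators of type $a$ are the sinks of the $a$-th first-layer head.
> - **Tag:** These heads write $z_i$ into token $i$, and a tokenwise map recodes it as a key.
> - **Release:** One head attends almost uniformly to the selected numbers.

> **Theorem 2.2 (Intersections and unions).** Let $n\ge2$.
>
> 1. For the queries $\mathrm{All}(Q)$, we have $\rho_\infty=n$.
> 2. For the queries $\mathrm{Any}(Q)$ with $1\le|Q|\le r$, we have $\rho_\infty=\binom{n}{\min\{r,\lfloor n/2\rfloor\}}$.
> 3. Write $z\preceq z'$ if every query in $\mathcal F$ that accepts $z$ accepts $z'$. If $\mathcal F$ is closed under unions, then $\rho_\infty$ is the largest number of pairwise incomparable tag sets, each rejected by some query.

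The proofs are in Appendices A and B. The main step is the lower bound in Theorem 2.1. The target is a fraction whose denominator counts the selected numbers, and the second layer can divide only through its softmax normalizers. We find prompts on which these quantities become affine polynomials in the limit. Unique factorization then forces one normalizer to be proportional to the count. So for every query, one head must carry out the whole release on these prompts.

## 3 Relaxing the Requirements

Throughout this section, $\mathcal F$ consists of all queries $\mathrm{Any}(Q)$. The proofs are in Appendices C and D.

### 3.1 One Head at Fixed Error

For a single head, a superpolynomial cost already appears on prompts of linear length.

> **Theorem 3.1.** Let $n$ be sufficiently large, $T\ge8n+8$ and $0<\delta\le10^{-3}$. Let $d$ be the least width of a model with $H=K=1$ and error at most $\delta$ on prompts of length at most $T$. Then, with absolute implied constants,
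> $$\log d=\Theta\left(\min\left\{n,\ \sqrt{n\,\log\frac{\ln T}{\delta}}\right\}\right).$$

### 3.2 Many Heads at Fixed Error

At fixed error, heads can cooperate. Each one may overlook a few selected tokens, provided that different heads overlook different ones.

> **Proposition 3.2.** For $n\ge2$, $0<\delta\le1$ and every $T$, some model with $H=\lceil40n/\delta\rceil$, $K=1$ and width $n^{O(\log n\,\log(2/\delta))}$ has error at most $\delta$ on prompts of length at most $T$.

### 3.3 A Second Sink and a Normalization

A strong sink in the second layer makes the softmax normalizers nearly constant, so the heads return sums. A later normalization, such as RMSNorm, can then perform the division.

> **Proposition 3.3.** If the readout may apply $y\mapsto y/\|y\|_2$ once between two linear maps, then width $(n+1)^2$ suffices for every $T$ and every $\delta>0$.

By Theorems 2.1 and 2.2, one normalization therefore saves an exponential factor in width that no final ReLU network of fixed size can save.

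## 4 Additional Related Works

**Width of attention.** Sanford, Hsu and Telgarsky [2] study sparse averaging in one layer. Their lower bounds either depend on precision or concern a restricted class of heads. Amsel, Yehudai and Bruna [3] separate one full-rank head from many low-rank heads. Weller et al. [4] bound the dimension of retrieval embeddings through sign rank. Ranking alone cannot explain our separation, because the rank-$n$ score $|Q\cap z|$ already places every accepted tag set above every rejected one. The cost comes from weighting the accepted tokens equally.

**Limits of attention patterns.** Conangla Planes [5] studies the logit rank needed to reach a prescribed attention pattern in the limit, a notion close to $\rho_\infty$. Raikova [6] describes the closed convex hull of scalar heads and realizes nested supports with geometrically spaced keys. We use that spacing in Appendix B. Theorem 2.1 prescribes only the scalar output of a two-layer model and derives the attention pattern from it.

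**Proof techniques.** Clearing softmax denominators to obtain a polynomial of degree $H$ is a standard way to bound the number of heads in one layer; see Hsu and Xu [7] and the references there. We combine it with the Hales–Jewett theorem [8] and factorization to identify an individual head. The exchange identity in Appendix C.1 resembles the one-head XOR argument discussed in [7]. Appendix C.2 adapts the lower bounds for set disjointness of Razborov [9] and Sherstov [10] to unbounded entries. Proposition 3.2 uses the classical probabilistic polynomial for OR [11].

## 5 Conclusion

Overlapping tags can be written with one dimension each, but the cost of retrieving by them depends on the query. In the limit considered by [1], that cost is exactly a matrix rank, however the width is divided among heads. It is linear for intersections and exponential for unions. Whether many heads of polynomial total width can handle unions at a fixed error, with an affine readout, remains open.

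## A Proof of Theorem 2.1

### A.1 Part 1: Building the Model

We show that for $\delta\le1$, one head of width $\rho_R$ achieves error $\delta$ on prompts of length at most $T$, where

$$R=1+\frac8\delta\ln\frac{4T}\delta. \tag{1}$$

**Catch.** First-layer head $a$ gives logit $s\ge0$ to the separators of type $a$ and logit $0$ to all other tokens. For large $s$ these separators are sinks. Its values are $+1$ on $\texttt{OPEN}_a$, $-1$ on $\texttt{CLOSE}_a$ and $0$ elsewhere.

**Tag.** The output $\tau_{a,i}$ of this head is $0$ if $a\notin z_i$ and at least $1/T$ otherwise. Hence $\min\{1,T\tau_{a,i}\}=\mathbf 1[a\in z_i]$. A tokenwise map can now produce any function of $z_i$.

**Release.** Factor a score matrix of least rank as $M(S,z)=\langle q(S),k(z)\rangle$. Give a number the key $k(z_i)$ and the value $x_i$. Give all other tokens the key $k(\emptyset)$ and the value $0$. Use the query vector $-\frac\delta8q(S)$.

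The selected numbers have weights in $[e^{-\delta/8},e^{\delta/8}]$. Their weighted mean is therefore within $e^{\delta/4}-1\le\delta/2$ of the target. The other tokens receive total attention at most $Te^{-\delta(R-1)/8}=\delta/4$, which moves the output by at most $\delta/2$. Since $\rho_R\le\rho_\infty$, this proves the upper bound.

### A.2 Part 2: One Head Must Count the Selected Numbers

A *block* is an arrangement of the $2n$ separators and the two numbers $+1,-1$ in which each $\texttt{OPEN}_a$ precedes $\texttt{CLOSE}_a$. Let $\Sigma$ be the finite set of blocks. For $\alpha\in\Sigma$, let $N_S(\alpha)$ and $X_S(\alpha)$ be the count and the sum of its selected numbers. Fix three blocks:

- $\alpha_0$ has both numbers outside all spans;
- $\alpha_+$ has $+1$ inside all $n$ spans and $-1$ outside them;
- $\alpha_-$ has $-1$ inside all $n$ spans and $+1$ outside them.

For every query, $(N_S,X_S)$ equals $(0,0)$, $(1,1)$ and $(1,-1)$ on these blocks.

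Consider prompts made of $m$ blocks and a query $S$. All blocks contain the same multiset of tokens. By (P), rearranging one block changes no state outside it, including that of the query token. So the total weight of block $j$ in head $h$ is a number $W_{S,h}(j,\alpha)>0$ that depends on its own arrangement $\alpha$ and not on the other blocks. The same is true of its contribution to the numerator of $o_h$.

**Lemma A.1.** *Suppose an architecture solves $\mathcal F$, and let $\eta>0$. There are a model with this architecture, a number of blocks $m$ and an index $j$ with the following property. Every $S\in\mathcal F$ has a head $h(S)$ and a scale $\omega_S>0$ such that*

$$\left|\frac{W_{S,h(S)}(j,\alpha)}{\omega_S}-N_S(\alpha)\right|\le\eta\qquad\text{for all }\alpha\in\Sigma .$$

*Proof.* Put $\ell=(H+1)(|\Sigma|-1)$. We use the multidimensional Hales–Jewett theorem, which follows from [8] applied to the alphabet $\Sigma^\ell$. It gives an $L_0$ with this property: for every $K$-coloring of $\Sigma^{L_0}$, there are disjoint nonempty *wildcard sets* $I_1,\dots,I_\ell\subseteq[L_0]$ and fixed letters on the other coordinates, such that all words that have these letters and are constant on each wildcard set share one color.

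Choose $L>L_0$ with

$$\frac{1+2H+2L_0}{L-L_0}<\eta. \tag{2}$$

For each large $m$, take a model with error at most $1/m$ on prompts with $m$ blocks. All limits below are as $m\to\infty$, with $L$ fixed.

*Step 1: finding blocks with matching weights.* Reserve index $1$. For each pair $(S,h)$ in turn, choose an unreserved index $j$ and a block $\alpha$ that maximize $W_{S,h}(j,\alpha)$. Call the maximum $a_{S,h}$, and reserve that index for $(S,h)$.

For every index $j$ that remains, the vector $\big(W_{S,h}(j,\alpha)/a_{S,h}\big)_{S,h,\alpha}$ lies in a unit cube whose dimension does not depend on $m$. By the pigeonhole principle, there is a set $J$ of $L$ remaining indices whose vectors are within $o(1)$ of each other.

For the query $S$, fix the blocks outside $J$ as follows. Block $1$ is $\alpha_+$, the $H$ blocks reserved for $S$ take their maximizing arrangements, and all others are $\alpha_0$. Let $C_{S,h}$ be the total weight in head $h$ of these blocks and the query token. Then $C_{S,h}\ge a_{S,h}$. Along a subsequence, for all $S,h,\alpha$ and uniformly over $j\in J$,

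$$W_{S,h}(j,\alpha)/C_{S,h}\longrightarrow w_{S,h}(\alpha)\in[0,1]. \tag{3}$$

*Step 2: fixing one piece of the readout.* Fix $S$ and drop it from the subscripts. Set the last $L-L_0$ blocks of $J$ to $\alpha_0$. Color each assignment to the first $L_0$ blocks of $J$ by an affine piece with which $g$ agrees on the resulting prompt. Take wildcard sets and fixed letters as above.

Assign $H+1$ wildcard sets to each $\alpha\ne\alpha_0$. Attach a Boolean variable to each of these sets, and fill the set with $\alpha$ if the variable is $1$ and with $\alpha_0$ otherwise. This gives a family of prompts indexed by $\{0,1\}^\ell$, on which the readout is a single affine map.

Let $y_\alpha$ be the number of wildcard blocks filled with $\alpha$. The count and the sum of the selected numbers are

$$N(y)=N^0+\sum_{\alpha\ne\alpha_0}N(\alpha)y_\alpha,\qquad X(y)=X^0+\sum_{\alpha\ne\alpha_0}X(\alpha)y_\alpha,$$

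where $1\le N^0\le1+2H+2L_0$.

The wildcard sets, the fixed letters, $N^0$ and $X^0$ range over finite sets that do not depend on $m$. Pass to a subsequence on which they are constant for every query. By (3), the normalizer $Z_h$ of head $h$ satisfies

$$\frac{Z_h}{C_h}\longrightarrow\Lambda_h(y)=\lambda_h+\sum_{\alpha\ne\alpha_0}\big(w_h(\alpha)-w_h(\alpha_0)\big)y_\alpha,\qquad\lambda_h\ge1+(L-L_0)\,w_h(\alpha_0). \tag{4}$$

*Step 3: divisibility.* On this family, $f=c+\sum_hU_h/Z_h$, where $c$ is constant and $U_h,Z_h$ are affine in the Boolean variables. So $f\prod_h(Z_h/C_h)$ is a polynomial of degree at most $H$ in those variables.

Let $\Delta$ be the mixed finite difference in the $H+1$ variables assigned to $\alpha_+$. It annihilates every such polynomial. Since $f\to X/N$ at each of the finitely many points,

$$\Delta\Big(\frac{X\prod_h\Lambda_h}{N}\Big)=0. \tag{5}$$

Now regard the $y_\alpha$ as indeterminates and put $t=y_{\alpha_+}$. The polynomial $N$ is monic of degree one in $t$. Division gives

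$$X\prod_h\Lambda_h=NP+E,$$

where $P$ has degree at most $H$ in $t$, and $E$ is free of $t$ and has total degree at most $H+1$. As $\Delta P=0$, equation (5) becomes $E\cdot\Delta(1/N)=0$.

The factor $\Delta(1/N)$ is an iterated difference in $t$ with positive steps. It equals the integral of $\partial_t^{H+1}(1/N)$ over a box. This derivative has constant nonzero sign there, so $\Delta(1/N)\ne0$.

Hence $E$ vanishes on the whole family. Each of its variables independently takes at least $H+2$ values there, so $E$ is the zero polynomial. Thus $N$ divides $X\prod_h\Lambda_h$.

*Step 4: identifying the head.* The polynomial $N$ has degree one and is therefore prime. It does not divide $X$, because the coefficients of $y_{\alpha_+},y_{\alpha_-}$ are $1,1$ in $N$ and $1,-1$ in $X$. So $\Lambda_h=\kappa N$ for some $h$, with $\kappa=\lambda_h/N^0>0$. Comparing coefficients and using (2) and (4), we get for every $\alpha$

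$$0\le\frac{w_h(\alpha)}\kappa-N(\alpha)=\frac{N^0\,w_h(\alpha_0)}{\lambda_h}\le\frac{N^0}{L-L_0}<\eta .$$

Set $h(S)=h$ and $\omega_S=\kappa C_h$. By (3), the lemma holds for all large $m$ in the subsequence and any $j\in J$. ∎

### A.3 Part 3: From Blocks to Keys

Apply Lemma A.1 with $\eta<1/4$. It remains to show that the weight of a block sits on its selected number and not on its separators.

For $z\subseteq[n]$, let $O_z$ be the string that opens the types in $z$. Let $\bar O_z$ close them, and then open and close each remaining type. Consider the blocks

$$\alpha_z=O_z\,(+1)\,\bar O_z\,(-1),\qquad\alpha'_z=O_z\,\bar O_z\,(+1)(-1),\qquad\alpha''_z=(+1)\,O_z\,\bar O_z\,(-1),$$

each placed at index $j$. Let $k_h(z)$ be the key in head $h$ of the number $+1$ in $\alpha_z$. It does not depend on the query, which comes later. Let $q_S$ be the query vector of $S$ in head $h(S)$, and put

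$$p(S,z)=e^{\langle q_S,k_{h(S)}(z)\rangle}/\omega_S.$$

If $z\notin S$, the block $\alpha_z$ has no selected number, so $p(S,z)\le\eta$.

If $z\in S$, the block $\alpha_z$ has total weight within $\eta\omega_S$ of $\omega_S$. By (P), its tokens before $+1$ have the same states as in $\alpha'_z$, and its tokens after $+1$ have the same states as in $\alpha''_z$. Neither of those blocks has a selected number. These tokens therefore weigh at most $2\eta\omega_S$ in total, and $1-3\eta\le p(S,z)\le1+\eta$.

Put $\gamma=\ln\frac{1+\eta}{1-3\eta}$. Every query accepts $[n]$, so

$$M(S,z)=\frac1\gamma\ln\frac{p(S,[n])}{p(S,z)}=\frac1\gamma\big\langle q_S,\ k_{h(S)}([n])-k_{h(S)}(z)\big\rangle$$

satisfies $|M|\le1$ on accepted pairs and $M\ge\gamma^{-1}\ln\frac{1-3\eta}{\eta}$ on rejected pairs. The rows with $h(S)=h$ have rank at most $d_h$, so $\operatorname{rank}M\le\sum_hd_h$. The gap tends to infinity as $\eta\to0$. Hence $\rho_\infty\le\sum_hd_h$. ∎

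## B Proof of Theorem 2.2

We use two observations.

**Exclusions give lower bounds.** Suppose there are queries $S_1,\dots,S_b$ and tag sets $z_1,\dots,z_b$ such that $S_i$ rejects $z_j$ exactly when $i=j$. For $R\ge b$, the corresponding submatrix of any score matrix is strictly diagonally dominant. Thus $\rho_\infty\ge b$.

**Chains have rank one.** Let $S_1\subseteq\dots\subseteq S_p$, and let $j(z)$ be the number of these queries that reject $z$. Then $S_l$ rejects $z$ exactly when $l\le j(z)$. So $M(S_l,z)=R^{\,j(z)-l+1}$ has rank one and gap $R$. The same formula, with rows and columns exchanged, applies to a $\preceq$-chain of tag sets.

*Intersections.* The matrix $R\sum_a\mathbf 1[a\in Q]\,\mathbf 1[a\notin z]$ has gap $R$ and rank at most $n$. The queries $\mathrm{All}(\{a\})$ and the tag sets $[n]\setminus\{a\}$ give $n$ exclusions.

*Unions.* Let $r^*=\min\{r,\lfloor n/2\rfloor\}$. If $|Q|=|Q'|=r^*$, then $\mathrm{Any}(Q)$ rejects $[n]\setminus Q'$ exactly when $Q=Q'$. This gives $\binom n{r^*}$ exclusions.

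Conversely, the subsets of $[n]$ can be partitioned into chains, each having one set of every size from some $i$ to $n-i$ [12]. A chain that contains a set of size at most $r$ also contains one of size $r^*$. So $\binom n{r^*}$ chains cover all the queries. Stack their rank-one matrices.

*Union-closed families.* Let $z_1,\dots,z_b$ be a largest collection as in the statement. Let $S_i$ be the union of all queries that reject $z_i$. It belongs to $\mathcal F$ and rejects $z_i$. It accepts each other $z_j$, because $z_j\not\preceq z_i$. This gives $b$ exclusions.

By Dilworth's theorem [13], the tag sets rejected by some query can be partitioned into $b$ chains. Use a rank-one matrix for each chain, and zero columns for the remaining tag sets. ∎

## C Proof of Theorem 3.1

### C.1 Part 1: Extracting a Score Matrix

**Lemma C.1.** *Let $T\ge8n+8$ and $\delta\le10^{-3}$. A model with $H=K=1$, width $d$ and error at most $\delta$ on prompts of length at most $T$ satisfies $d\ge\rho_R$ for $R=\ln T/(220\delta)$.*

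*Proof.* Fix a query $S$ and put $\nu=T-4n-4\ge T/2$. Consider prompts $A\,B\,S$. Here $B$ is a block, and $A$ is arranged like a block but has $\nu$ copies of $+1$.

By (P), the query state is the same for all these prompts. Absorb the affine readout into the values, and count the query token as part of $B$. Then

$$f=\frac{U(A)+U(B)}{W(A)+W(B)},$$

where $W>0$ denotes total weight and $U$ denotes the weighted sum of values.

We label a part by what it selects: $0$ for nothing, $+$ for a single $+1$, $-$ for a single $-1$, and $*$ for one of each. Fix $A_-,B_0,B_+,B_-,B_*$, and put $\omega=W(B_*)/2$. Let $A_0$ and $A_+$ be arbitrary parts with those labels. Let $\mu$ be the largest weight among the seven parts, and put $\xi=2\delta\mu$.

Write $W_{\sigma\tau}=W(A_\sigma)+W(B_\tau)$, and define $U_{\sigma\tau}$ likewise. For $(\sigma,\tau)\ne(0,0)$, accuracy puts $U_{\sigma\tau}$ within $\xi$ of the target times $W_{\sigma\tau}$. Both $U$ and $W$ satisfy the exchange identity

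$$U_{\sigma\tau}+U_{00}=U_{\sigma0}+U_{0\tau}.$$

We apply it in three ways.

- At $(+,+)$ and $(-,-)$ it gives $|U_{00}\mp W_{00}|\le3\xi$. Hence $W_{00}\le3\xi$ and $|U_{00}|\le3\xi$.
- At $(\pm,*)$, where the target is $\pm\frac13$, it gives $|3W_{\pm0}-W_{\pm*}|\le18\xi$. Since $W(B_0)\le3\xi$, we get $|W(A_\pm)-\omega|\le14\xi$.
- At $(\pm,\mp)$ it gives $|W_{\pm0}-W_{0\mp}|\le6\xi$. Hence $W(B_\mp)\le\omega+23\xi$.

So $\mu\le2\omega+23\xi$, which implies $\xi\le5\delta\omega$. Therefore, for all choices of $A_0$ and $A_+$,

$$W(A_0)\le15\delta\omega,\qquad|W(A_+)-\omega|\le70\delta\omega. \tag{6}$$

Let $k(z,i)$ be the key of a number $+1$ preceded by exactly $O_z$ and $i-1$ copies of $+1$, and let $w(z,i)$ be its weight. Define

$$A(z;i,j)=(+1)^i\,O_z\,(+1)^{j-i}\,\bar O_z\,(+1)^{\nu-j}\,(-1).$$

If $z\in S$, then $A(z;i-1,i)$ has label $+$. Its tokens before the selected number have the same states as in $A(z;i-1,i-1)$. Those after it have the same states as in $A(z;i,i)$. Both of these parts have label $0$. By (6), $|w(z,i)-\omega|\le100\delta\omega$, and so $|\ln(w(z,i)/\omega)|\le110\delta$.

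If $z\notin S$, then $A(z;0,\nu)$ has label $0$. By (6) and concavity,

$$\frac1\nu\sum_{i=1}^\nu\ln\frac{w(z,i)}\omega\le\ln\frac{15\delta}\nu .$$

Put $\bar k(z)=\frac1\nu\sum_ik(z,i)$, which does not depend on $S$. With $q_S$ the query vector, define

$$M(S,z)=\frac{\langle q_S,\bar k([n])-\bar k(z)\rangle}{220\delta}.$$

This matrix has rank at most $d$. It is a score matrix with gap $R$, because $\ln\frac{\nu}{15\delta}-110\delta\ge\ln T$. ∎

### C.2 Part 2: The Rank at a Finite Gap

We use three published results. Logarithms written $\log$ are to base two.

- **(F1)** [14] There is $c>0$ such that, for $2^{-m}\le\varepsilon\le1/3$, every real polynomial within $\varepsilon$ of AND on $\{0,1\}^m$ has degree at least $c\sqrt{m\log(1/\varepsilon)}$.
- **(F2)** [15, 16] Some matrix of rank $2^{O(\sqrt m)}$ is entrywise within $1/6$ of $\big(\mathbf 1[Q\cap z=\emptyset]\big)_{Q,z\subseteq[m]}$. One may take the acceptance probabilities of the $O(\sqrt m)$-qubit protocol for disjointness.
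- **(F3)** [17] For every $L$ there is a polynomial $p$ of degree $O(L)$ such that $|p(x+u)-\prod_ix_i|\le2^{-L}$ for all $x\in\{0,1\}^L$ and $u\in[-\frac16,\frac16]^L$.

**Lemma C.2.** *For the union queries, sufficiently large $n$ and $R\ge12$, we have $\log\rho_R=\Theta(\min\{n,\sqrt{n\log R}\})$.*

*Upper bound.* Let $L=\lceil\log(R+1)\rceil$. If $L>n$, use $\rho_R\le2^n$. Otherwise split $[n]$ into $L$ groups of size at most $2n/L$. Let $E_1,\dots,E_L$ be the matrices given by (F2) for these groups, viewed as functions of $(Q,z)$.

Applying (F3) entrywise, $2^Lp(E_1,\dots,E_L)$ is a score matrix with gap $R$. The polynomial has $2^{O(L)}$ monomials. Each is an entrywise product of $O(L)$ matrices of rank $2^{O(\sqrt{n/L})}$. Rank is submultiplicative under entrywise products, so the total rank is $2^{O(\sqrt{nL})}$.

*Lower bound.* Take $m=\lfloor n/4\rfloor$ disjoint groups of four types. Restrict a score matrix to the $6^m$ sets $Q$ consisting of two types from each group, and the $4^m$ sets $z$ consisting of one type from each group. Each row has exactly $2^m$ rejected entries. Divide each row by their mean, which is at least $R$, and call the result $G$.

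In each row of $G$, the rejected entries are positive and sum to $2^m$. The other entries have absolute value at most $1/R$. So, however large the original entries were,

$$\|G\|_F^2\le6^m\,(4^m+4^m/R^2)\le2\cdot24^m .$$

Let $\Gamma$ be the $6\times4$ matrix whose entry is $+1$ if the type lies outside the pair and $-1$ otherwise. Its rows and columns sum to zero. Its Gram matrix $\Gamma^\top\Gamma$ has diagonal entries $6$ and other entries $-2$, so $\|\Gamma\|=\sqrt8$.

For $I\subseteq[m]$, let $\chi_I$ be the tensor product with factor $\Gamma$ on the groups in $I$ and the all-ones $6\times4$ matrix elsewhere. Then $\|\chi_I\|=24^{m/2}3^{-|I|/2}$. Distinct $\chi_I$ have orthogonal row spaces and orthogonal column spaces. The norm of any signed sum of them is therefore the largest of their norms.

For uniformly random $(Q,z)$, the $m$ entries of $\Gamma$ form a uniformly random $y\in\{\pm1\}^m$. Put $\varphi(y)=\mathbb E[G\mid y]$. Then $\varphi(1,\dots,1)=1$ and $|\varphi|\le1/R$ elsewhere. Its Fourier coefficients are $\hat\varphi(I)=24^{-m}\langle G,\chi_I\rangle$. The trace norm of $G$ is at most $\sqrt{\operatorname{rank}G}\,\|G\|_F$, so for every $k$,

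$$\sum_{|I|\ge k}|\hat\varphi(I)|=24^{-m}\Big\langle G,\sum_{|I|\ge k}\operatorname{sign}(\hat\varphi(I))\,\chi_I\Big\rangle\le3^{-k/2}\sqrt{2\operatorname{rank}G}. \tag{7}$$

Suppose $\log R\le c'n$ for a small absolute constant $c'$, and take $k=\lceil c\sqrt{m\log(R/2)}\rceil$. By (F1), the part of $\varphi$ of degree below $k$ is not within $2/R$ of AND. So the left side of (7) exceeds $1/R$, and

$$\operatorname{rank}G\ge\frac{3^k}{2R^2}=2^{\Omega(\sqrt{n\log R})},$$

provided $c'$ is small enough. For larger $R$, monotonicity gives $\rho_R\ge2^{\Omega(n)}$. ∎

### C.3 Part 3: Combining the Bounds

Put $\theta=\ln T/\delta$, which exceeds $2700$. The gap in Lemma C.1 is $\theta/220\ge\max\{12,\theta^{1/4}\}$. The gap in (1) is at most $\theta^3$. Thus $\rho_{\theta/220}\le d\le\rho_{\theta^3}$, and Lemma C.2 proves Theorem 3.1. ∎

## D Proofs of the Two Constructions

Both constructions use the first layer of Appendix A.1.

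### D.1 Proof of Proposition 3.2

Put $\varepsilon=\delta/8$ and $r=\lceil6\ln(1/\varepsilon)\rceil$. For $0\le j\le\lceil\log n\rceil$ and $1\le l\le r$, draw a set $V_{jl}\subseteq[n]$ by including each type independently with probability $2^{-j}$. Define

$$p(Q,z)=\prod_{j,l}\big(1-|Q\cap z\cap V_{jl}|\big)^2 .$$

This is a nonnegative integer, and it equals $1$ when $Q\cap z=\emptyset$.

If $|Q\cap z|=k\ge1$, choose $j$ with $2^{j-1}<k\le2^j$. Each factor with this $j$ vanishes with probability $k2^{-j}(1-2^{-j})^{k-1}\ge1/6$. Hence $\Pr[p(Q,z)\ne0]\le\varepsilon$.

As a polynomial in the $n$ products $\mathbf 1[a\in Q]\mathbf 1[a\in z]$, the function $p$ has degree $O(r\log n)$. Every monomial has rank at most one, so the matrix $p$ has rank $n^{O(r\log n)}$.

Draw $H=\lceil40n/\delta\rceil$ independent copies $p_h$. For a fixed intersecting pair, the Chernoff bound shows that more than $2\varepsilon H$ of them are nonzero with probability at most $e^{-\varepsilon H/3}<4^{-n}$. Fix a draw for which this happens for no intersecting pair.

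Give head $h$ the logits $-\lambda p_h(Q,z_i)$ and the values $x_i$. Treat tokens other than numbers as having tag set $\emptyset$ and value $0$. Let $\beta_h$ be the fraction of selected numbers with $p_h\ne0$. The error of head $h$ is at most $2\beta_h+2Te^{-\lambda}$, including when $\beta_h=1$. The mean of the $\beta_h$ is at most $2\varepsilon$. The mean of the heads therefore has error at most $\delta/2+2Te^{-\lambda}$, which is at most $\delta$ for large $\lambda$. ∎

### D.2 Proof of Proposition 3.3

By polynomial interpolation at the points $2^k$, there are $c_0,\dots,c_n$ such that $\sum_lc_l2^{lk}=\mathbf 1[k\ge1]$ for $k=0,\dots,n$.

Use heads $l=0,\dots,n$, each of dimension $n+1$. Head $l$ gives a number the logit $l\,|Q\cap z_i|\ln2$ and the value $(x_i,1)$. It gives separators logit $0$ and the query token logit $s$, all with value zero. For large $s$, the query token is a sink. As $s\to\infty$, uniformly over prompts of length at most $T$,

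$$(\tilde X,\tilde N):=e^s\sum_lc_l\,o_l\longrightarrow(X,N),$$

where $X$ and $N$ are the sum and the count of the selected numbers.

Normalize $(\varepsilon\tilde X,\tilde N)$ and divide the first coordinate by $\varepsilon$. The result tends to $X/\sqrt{\varepsilon^2X^2+N^2}$. Since $|X|\le N$ and $N\ge1$, this is within $\varepsilon^2/2$ of $X/N$. Choose $\varepsilon$ small and then $s$ large. ∎

## E Limitations

The lower bound in Theorem 2.1 is asymptotic. Its proof gives no practical length or error at which a narrow multi-head layer must fail, and Proposition 3.2 shows that the exact formula cannot hold for all $n$ at a fixed error. Our only quantitative lower bound, Theorem 3.1, concerns one head with an affine readout.

Both lower bounds rely on (P), so they do not cover positional encodings in the first layer or deeper models. By Proposition 3.3, they fail if a normalization follows the second layer. All results concern what a model can represent, and we make no claim about which solution training finds.
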